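\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{exone}{Example 1 (continued)}
\newtheorem*{extwo}{Example 2 (continued)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pall}{\phi_{\mathrm{all}}}
\newcommand{\ptip}{\phi_{\mathrm{tip}}}
\newcommand{\pseq}{\phi_{\mathrm{seq}}}
\newcommand{\plook}{\phi_{\mathrm{look}}}

\begin{document}
\title{Censorship Resistance When Proposers Can Bribe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transaction should be cheap to include and expensive to censor. With concurrent proposers, the conditional tips of Fox, Pai and Resnick make the ratio of these two costs unbounded against an outside briber. We ask how large the ratio can be when the briber owns up to $c\ge1$ of the $k$ proposers, and so may bribe to collect tips as well as to censor. In our model block space is ample, proposers cannot be fined, and the briber commits to nonnegative payments contingent on play and selects the equilibrium.

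We show that no finite protocol, whatever its messages, timing and payments, makes all bribery unprofitable when censorship is worth more than $(k/c)^{k-1}$ times the fee. Exponential protection is nevertheless possible. We find the exact optimum among concurrent tips that make inclusion a dominant strategy. For fixed $c/k$ it attains at least half the exponent of the general bound. When the number $h=k-c$ of independent proposers is $o(\sqrt k)$, it protects $(1+o(1))e^h$ times its fee, which is asymptotically optimal among all protocols. For $k$ consecutive public blocks we find the exact optimum over all payment rules. It is at most $k^{k/c}$, and it equals $h$ when $h\le c+1$. For fixed $c/k$, concurrent proposers also give only polynomial protection if the briber sees the other blocks first. As an application, a second-price auction that requires our tip on every bid has an equilibrium without bribes, with bounds on lost surplus and revenue that do not depend on the number of bidders.
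\end{abstract}

\maketitle

\section{Introduction}

Time sensitive applications need a blockchain on which it costs little to get a transaction in and a great deal to keep it out. Fox, Pai and Resnick \cite{FPR} made this precise by asking what an adversary must spend on bribes to exclude a transaction, given its tip. With one proposer the bribe equals the tip. With $k$ concurrent proposers they suggested a conditional tip, which pays a large amount $T$ to a sole includer and a small amount $t$ to each includer otherwise. Everyone includes, so the user pays $kt$, while a censor must pay $kT$. Since $t$ can be zero, two proposers appear to provide any level of protection for free.

This calculation is correct when the briber is an outsider. But a proposer can use the same bribes. It can pay each of the others $t$ to omit the transaction, include it alone, and collect $T$. We call this \emph{harvesting} the tip. A conditional tip that cannot be harvested has $T\le kt$. It then protects less than $k$ times its fee, about what an ordinary tip achieves over $k$ consecutive blocks. This reopens two basic questions. How much protection can a unit of fee buy? And does concurrency buy any more of it than waiting does?

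In this paper we study both questions against an adversary who owns up to $c$ of the $k$ proposers, where $1\le c<k$. The other proposers are independent and maximize their own income. The adversary commits to nonnegative bribes that may depend on everything that happens, and it chooses which equilibrium is played. Proposers cannot be fined, and block space is not scarce. We say that a protocol protects the value $V$ if an adversary who gains $V$ from censorship can do no better than to behave honestly.

We first show that protection can grow exponentially with the number of proposers. The tip should fall gradually with the number of includers, so that the reward for being one of two includers makes it expensive to become the only one, the reward for being one of three makes it expensive to become one of two, and so on. We compute the best such \emph{graded tip} for every $k$ and $c$, and show that no concurrent tip that makes inclusion dominant does better. With sixteen proposers, four of whom may be the adversary, it protects more than $336{,}000$ times its fee. The two-level tip protects at most $12.25$ times its fee.

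We then show that protection is never free. No finite protocol protects more than $(k/c)^{k-1}$ times its fee. This covers any number of rounds, any pattern of who sees what, lotteries, and payments that depend on reports or accusations. For fixed $c/k$ the graded tip attains at least half of this exponent. When the number $h=k-c$ of independent proposers is $o(\sqrt k)$, the two results agree, and the optimum over all protocols is $(1+o(1))e^h$. In that range each independent proposer multiplies the available protection by $e$.

Next we show that the gain comes from simultaneity. For $k$ consecutive public blocks we compute the optimum over all messages and payment rules. It is $50$ in the example above, and it is polynomial in $k$ whenever $c/k$ is fixed. Concurrent protocols also drop to a polynomial if the adversary sees the other blocks before making its own. These bounds let the adversary hold the seats that suit it best. If instead seats are drawn in proportion to stake, the gap narrows but remains. Keeping the user's expected loss below $\varepsilon$ takes on the order of $\ln(1/\varepsilon)$ concurrent proposers, but on the order of $\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)$ consecutive blocks.

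Finally we return to the second-price auction of \cite{FPR}, with independent private values in $[0,1]$ and no reserve. If the contract requires every bid to carry one of our tips, with fee $f$, there is an equilibrium without bribes. In it, expected tips total at most $f(1+\ln(1/f))$ and the expected allocative loss is at most $f$, however many bidders there are.

\section{Related Literature}

Our starting point is the definition of censorship resistance and the conditional tip in \cite{FPR}. The closest later work is by Saraf, Kaklamanis, Wadhwa and Elsheimy \cite{Saraf}. They study the ratio of the bribe to the user's payment for three fee rules, with congestion and an outside briber, and find in simulations that it grows linearly with the number of proposers. Berger, Felten, Mamageishvili and Sudakov \cite{Berger} compare the budgets of an attacker and a defender over many rounds, and show that concurrency raises the attacker's required budget by roughly the number of proposers. Stouka, Ma and Thiery \cite{Stouka} design fee rules for inclusion lists against an outsider who can offer conditional bribes. Mouallem, Breidenbach, Eyal and Juels \cite{Mouallem} show that when nodes with a fixed stake can be slashed for failing to raise an alert, the best possible bribery resistance is quadratic in their number. Fee mechanisms for concurrent proposers without a censor are studied in \cite{GHR,MB}. We know of no earlier bound that covers all protocols when the briber is itself a proposer, and of no earlier rule with exponential protection against such a briber.

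The observation that cooperating proposers can collect the high tip is elementary, and we do not claim it as new. Block producers who offer bribes as well as take them appear in work on hashed timelock contracts \cite{HeHTLC}. Our parameter $c$ plays a role like that of the coalition size in Chung and Shi \cite{CS}. Burian and Levy \cite{BL} point out that conditional tips require users to hold a large balance, which remains true of ours. Fees that rise while a transaction waits were proposed by Finlay \cite{Finlay} for a different purpose. Garimidi, Neu and Resnick \cite{GNR} and Alpos, Heimbach, Nayak and Wadhwa \cite{Alpos} construct protocols that combine timely inclusion with hiding. They use hiding to keep bids secret. Proposition \ref{prop:look} gives a further reason to hide the contents of blocks.

Our methods draw on game theory outside blockchains. The cost of steering a game with nonnegative promised payments was studied by Monderer and Tennenholtz \cite{MT}, and Lemma \ref{lem:cost} is a version of their calculation. The proof of Proposition \ref{prop:universal} adapts the duality proofs of the existence of correlated equilibrium by Hart and Schmeidler \cite{HS} and Nau and McCardle \cite{NM}, which read dual variables as Markov chains on strategies. We add restarts to these chains. The resulting product distribution resembles the independent exponential signals of Brooks and Du \cite{BD}. The cutoff equilibrium in Section \ref{sec:auction} is the familiar one for auctions with entry costs \cite{Samuelson}.

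\section{Formalizing Inclusion Protocols}

We consider one transaction and the $k$ proposers who have a chance to include it before its deadline. We also call the elements of $[k]=\{1,\dots,k\}$ \emph{seats}. Every proposer knows of the transaction and can include it at no cost. Everyone is risk neutral. Since we want bounds that apply to designs not yet proposed, we treat the consensus rules and the tip together as an arbitrary game.

\begin{definition}[Protocol]
A \emph{protocol} is a finite extensive-form game with perfect recall among the $k$ proposers, possibly with chance moves. Each terminal history is labelled \emph{included} or \emph{censored}, and specifies a payment $w_j\ge0$ from the user to each proposer $j$. Two pure strategy profiles are distinguished:
\begin{enumerate}
\item a profile $o$, in which everyone ignores the transaction and it is surely censored;
\item an \emph{honest} profile $a^*$, which is a Nash equilibrium in which it is surely included.
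\end{enumerate}
\end{definition}

Let $A_j$ be the set of pure strategies of proposer $j$. For a profile $a$, write $w_j(a)$ for the expected payment to $j$, $W(a)=\sum_jw_j(a)$ for the total, and $\chi(a)$ for the probability of censorship. The honest payments are $f_j=w_j(a^*)$, and $f_C=\sum_{j\in C}f_j$ for $C\subseteq[k]$. The \emph{fee} is $f=W(a^*)$.

Three classes of protocols are of particular interest. In a \emph{concurrent} protocol the proposers each send one message, simultaneously. A \emph{tip rule} is a concurrent protocol with two messages, include and omit, in which one inclusion suffices, including is weakly dominant, and honest proposers all include. Its payments may be asymmetric or random, and may go to proposers who omit. In a \emph{sequential} protocol, proposers $1,\dots,k$ each send one message in turn, having seen all earlier messages. The outcome and payments are arbitrary, possibly random, functions of the $k$ messages.

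\begin{example}[Twin Tip]
The tip rule $(t,T)$ of \cite{FPR} pays $T$ to a sole includer, and $t$ to each includer if there are several. Its fee is $kt$.
\end{example}

\begin{example}[Escalating Tip]
This sequential protocol is given by numbers $t_1,\dots,t_k\ge0$. If proposer $j$ is the first to include, it receives $t_j$ and nobody else is paid. Honest proposers always include, so the fee is $t_1$. An ordinary tip over $k$ blocks has $t_1=\dots=t_k$.
\end{example}

\section{Modelling the Adversary}

The adversary owns a set $C\subseteq[k]$ of seats, which the designer does not know. It chooses their moves, receives their payments, and gains $V\ge0$ if the transaction is censored. The remaining proposers are \emph{independent}. An \emph{attack} proceeds as follows:
\begin{enumerate}
\item The adversary commits to a distribution $\mu$ over pure strategy profiles. It also commits to a nonnegative bribe for each independent proposer, as a function of the profile drawn and the terminal history.
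\item A profile $a$ is drawn from $\mu$, and each independent proposer $j$ is privately told $a_j$.
\item The protocol is played, with the seats in $C$ following $a$. Tips and bribes are paid.
\end{enumerate}
We require that following the recommendation be a best response for each independent proposer when the others do so. Thus the adversary selects the equilibrium and, as in \cite{FPR}, ties go its way.

Let $U(C)$ be the adversary's highest expected payoff from an attack. It can always recommend $a^*$ and pay nothing, so $U(C)\ge f_C\ge0$.

\begin{definition}[Protection]
A protocol \emph{protects $V$ against $c$ seats} if $U(C)=f_C$ for every $C$ with $|C|\le c$. We write $\pall(k,c)$ for the supremum of the values that can be protected by a protocol with fee at most $1$. We define $\ptip(k,c)$ and $\pseq(k,c)$ in the same way for tip rules and for sequential protocols.
\end{definition}

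The definition rules out harvesting as well as censorship, since the fee is not what the user pays if the tip is harvested. Scaling all payments scales the protected value, so these quantities measure protection per unit of fee. Unless stated otherwise, $1\le c<k$ and $h=k-c$.

The following lemma removes the bribes from the problem. Each independent proposer must be left with what it could earn in tips by disobeying, and the adversary keeps the rest.

\begin{lemma}\label{lem:cost}
The highest payoff of an attack with distribution $\mu$ is
\begin{equation}\label{eq:value}
\E_\mu\big[V\chi(a)+W(a)\big]-\sum_{j\notin C}\ \max_{\delta_j:A_j\to A_j}\E_\mu\big[w_j(\delta_j(a_j),a_{-j})\big].
\end{equation}
\end{lemma}

\begin{proof}
The first term is the total payoff of the adversary and the independent proposers. Proposer $j$ could play $\delta_j(a_j)$ when told $a_j$, and bribes are nonnegative, so its payoff is at least the $j$th maximum. Hence no attack earns more than \eqref{eq:value}.

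For the converse, fix $j\notin C$ and a recommendation $a_j$ of positive probability. Conditional on it, $j$ faces a one-person decision problem with perfect recall. Let $q$ be its optimal expected tip. For each information set $I$ that $j$ can reach with positive probability and each move $x$ at $I$, let $Q(I,x)$ be its expected tip conditional on reaching $I$, playing $x$, and continuing optimally. Put $r(I,x)=\max_yQ(I,y)-Q(I,x)\ge0$. By backward induction, the expected tip of any strategy is $q$ minus the expected sum of $r(I,x)$ over the moves it makes. Let the adversary pay $r(I,x)$ whenever $j$ makes the recommended move $x$ at $I$. Then every strategy earns at most $q$ in total, and $a_j$ earns exactly $q$. Averaging over $a_j$ gives \eqref{eq:value}.
\end{proof}

In particular, to prove that $U(C)=f_C$ it is enough to find deviations $\delta_j$ such that
\begin{equation}\label{eq:cert}
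V\chi(a)+W(a)-\sum_{j\notin C}w_j(\delta_j(a_j),a_{-j})\le f_C\qquad\text{for every profile }a.
\end{equation}

\begin{exone}
An adversary with $c$ seats earns $ct$ by behaving honestly. It can include with one seat and pay each independent proposer $t$ to omit, earning $T-ht$. It can also censor, earning $V-hT$. Protection therefore requires $T\le kt=f$ and $V\le(h+c/k)f$.
\end{exone}

\begin{extwo}
Let $J$ be the first includer, with $J=k+1$ if there is none, and put $t_{k+1}=V$. The best deviation is always to include, which earns proposer $i$ the amount $t_i$ if $i\le J$. So \eqref{eq:value} equals $\E_\mu[u(J)]$, where
\begin{equation}\label{eq:u}
u(j)=t_j\one\{j\in C\cup\{k+1\}\}-\sum_{i<j,\ i\notin C}t_i .
\end{equation}
Hence $U(C)=\max_ju(j)$. Here harvesting means paying earlier proposers to wait until the tip has grown.
\end{extwo}

\section{Results}

We begin with the smallest case in which the twin tip is not the best tip rule.

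\subsection{Three Proposer Case}

Let $k=3$ and $c=1$, and pay each includer $\tau_s$ when there are $s$ of them. Put $\tau_3=t$, so that the adversary earns $t$ honestly. It could pay one rival $t$ to stay out and collect $\tau_2$, so we need $\tau_2-t\le t$. Take $\tau_2=2t$. To be the sole includer it must now pay both rivals $2t$, since either could otherwise join it. So we need $\tau_1-4t\le t$, and we take $\tau_1=5t$. Censorship costs $10t$ in bribes and $t$ in lost tips, and is unprofitable up to $V=11t$. The twin tip stops at $7t$.

The middle payment $\tau_2$ is never made in honest play. It serves only to raise the price of harvesting $\tau_1$. With more proposers there are more such steps, and their effects multiply.

\subsection{Any Number of Proposers}

The \emph{graded tip} with fee $kt$ pays nothing to proposers who omit, and pays $\tau_s$ to each includer when there are $s$ of them, where $\tau_k=t$ and
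\begin{equation}\label{eq:graded}
\min\{s,c\}\,\tau_s=ct+\big(k-\max\{s,c\}\big)\,\tau_{s+1},\qquad 1\le s<k.
\end{equation}

\begin{proposition}\label{prop:tip}
The graded tip protects $V=ct+h\tau_1$ against $c$ seats, and no tip rule with the same fee protects more. Explicitly,
\[
\ptip(k,c)=\frac ck\sum_{s=0}^k\ \prod_{i=1}^s\frac{\min\{h,\,k-i+1\}}{\min\{c,\,i\}}.
\]
\end{proposition}

The proof is in the appendix, along with the other omitted proofs. The growth of this expression is described by the function
\[
\rho(\beta)=\begin{cases}\ln\frac{1-\beta}{\beta}+3\beta-1,&0<\beta\le\frac12,\\[2pt] 1-\beta,&\frac12\le\beta<1.\end{cases}
\]

\begin{corollary}\label{cor:growth}
Uniformly in $c$, we have $\ln\ptip(k,c)=k\rho(c/k)+O(\ln k)$, and $\rho(\beta)\ge\frac12\ln(1/\beta)$ for all $\beta\in(0,1)$. Also $\ptip(k,c)\ge(1-2h/k)e^h$.
\end{corollary}

\subsection{General Protocols}

Tip rules are a small part of the design space. A protocol could let proposers bid for the job of including, accuse one another of collusion, or play over several rounds with hidden lotteries. One might hope that some such device restores protection for free. The next result shows that none does.

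\begin{proposition}\label{prop:universal}
Fix any protocol. Let $C$ be a random set of seats with any distribution, and let $\beta_j=\Prob[j\in C]$. Then
\[
\E[U(C)]\ \ge\ V\prod_{j=1}^k\beta_j .
\]
\end{proposition}

If seats are assigned independently this is immediate, because the right side is what the adversary gets from the event that it owns them all. The content of the proposition is that bribery secures the same amount even when that event is impossible, for instance when the adversary always owns exactly one seat.

\begin{proof}
We may assume that every $\beta_j>0$. For a stochastic matrix $K_j$ on $A_j$, write $w_j(K_ja)$ for the expected payment to $j$ when $a_j$ is replaced by a draw from row $a_j$ of $K_j$.

Fix $C$. In \eqref{eq:value} we may maximize over stochastic matrices in place of the maps $\delta_j$. The resulting objective is affine in $\mu$ and affine in the tuple of matrices, and both range over compact convex sets. By the minimax theorem there are matrices $K_j^C$, $j\notin C$, such that
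\[
V\chi(a)+W(a)-\sum_{j\notin C}w_j(K^C_ja)\le U(C)\qquad\text{for every }a.
\]
Let $K_j=\E[K^C_j\mid j\notin C]$, chosen arbitrarily if $\beta_j=1$. Averaging over $C$ gives
\begin{equation}\label{eq:avg}
V\chi(a)+\sum_{j=1}^k\Big(w_j(a)-(1-\beta_j)\,w_j(K_ja)\Big)\le\E[U(C)]\qquad\text{for every }a.
\end{equation}

We now choose a distribution of $a$ under which every term of the sum has nonnegative mean. Let $e_j$ be the point mass at $o_j$, and define the distribution
\[
\pi_j=\beta_j\sum_{m\ge0}(1-\beta_j)^m\,e_jK_j^m,\qquad\text{so that}\qquad \pi_j=\beta_je_j+(1-\beta_j)\,\pi_jK_j .
\]
Draw the strategies $a_j\sim\pi_j$ independently. By the second identity and independence,
\[
\E_\pi[w_j(a)]-(1-\beta_j)\,\E_\pi[w_j(K_ja)]=\beta_j\,\E_\pi[w_j(o_j,a_{-j})]\ge0 .
\]
Also $\E_\pi[\chi(a)]\ge\prod_j\pi_j(o_j)\ge\prod_j\beta_j$. Taking expectations in \eqref{eq:avg} completes the proof.
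\end{proof}

\begin{corollary}\label{cor:main}
For all $1\le c<k$,
\[
\Big(1-\frac{2h}k\Big)e^h\ \le\ \ptip(k,c)\ \le\ \pall(k,c)\ \le\ \Big(\frac kc\Big)^{k-1}\le\ e^{h+h^2/c}.
\]
In particular, if $k\to\infty$ and $h=o(\sqrt k)$, then $\ptip$ and $\pall$ are both $(1+o(1))e^h$.
\end{corollary}

\begin{proof}
Let $C$ be a uniformly random set of $c$ seats. If a protocol protects $V$, then $(c/k)f=\E[U(C)]\ge V(c/k)^k$, which gives the third inequality. The first is in Corollary \ref{cor:growth}, the second is trivial, and the last follows from $k/c\le e^{h/c}$.
\end{proof}

For fixed $\beta=c/k$, the best protection therefore grows at an exponential rate between $\rho(\beta)$ and $\ln(1/\beta)$. The ratio of these rates is at least $\frac12$, and tends to $1$ as $\beta$ tends to $0$ or to $1$.

Proposition \ref{prop:universal} also applies to a designer who is willing to tolerate some attacks. The adversary's payoff comes either from the user's tips or from censorship. So in every protocol there is a set of $c$ seats whose optimal attacks all have $\E[W+V\chi]\ge(c/k)^kV$.

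\subsection{Unknown Ownership}

In practice a user may not know $c$. The other seats may also be grouped under a few operators, and some may be offline. A simpler tip handles all of this. In this subsection $h$ is a parameter chosen by the user, with $1\le h<k$. The \emph{flat-tailed tip} pays each of $s$ includers
\begin{equation}\label{eq:flat}
\tau_s=t\quad(s>h),\qquad\qquad \tau_s=t+\frac hs\,\tau_{s+1}\quad(1\le s\le h).
\end{equation}
An operator chooses the moves of all its seats and maximizes their total income. Attacks are defined as before, with operators in place of proposers.

\begin{proposition}\label{prop:flat}
Suppose that the online seats are divided in any way among at least $h+1$ operators, and that the adversary is one of these operators or an outsider. Under \eqref{eq:flat}, including with every online seat is an equilibrium in which the user pays at most $kt$. No attack gives the adversary more than this equilibrium does, provided that $V\le h\tau_1$. Moreover
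\[
h\tau_1=ht\sum_{i=0}^h\frac{h^i}{i!}\ \ge\ \tfrac12\,ht\,e^h,
\]
and the user's payment never exceeds $\max\{\tau_1,kt\}$.
\end{proposition}

So a fee of at most $2(k/h)e^{-h}V$ suffices whenever more than $h$ distinct operators are online, even if one of them holds nearly all the seats.

\section{Censorship Resistance without Simultaneity}

We now ask whether the same protection is available when some proposers see what others have done.

\subsection{Consecutive Blocks}

Escalating tips compound in much the same way as graded tips, since each payment raises the price of harvesting the later ones. But an adversary who owns $c$ consecutive blocks can wait through them for free. Define
\[
G_j=1\quad(j\le1),\qquad\qquad G_j=G_{j-1}+G_{j-c}\quad(j\ge2).
\]

\begin{proposition}\label{prop:seq}
We have $\pseq(k,c)=G_h$. The optimum over all sequential protocols is attained by the escalating tip $t_j=G_{j-c}$. In particular $\pseq(k,c)\le k^{k/c}$, and $\pseq(k,c)=h$ when $h\le c+1$.
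\end{proposition}

Against a single seat the protection doubles with every block, and against two seats it follows the Fibonacci numbers. Against a fixed share $\beta$ of the seats it is at most $k^{1/\beta}$, while concurrent proposers achieve $(1/\beta)^{\Theta(k)}$. When $h\le c+1$, no sequential protocol improves on the ordinary tip. Table \ref{tab} compares the designs.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrrr}
\toprule
$k$&$c$&Twin tip (at most)&$\pseq$&$\ptip$&$(k/c)^{k-1}$\\
\midrule
4&1&3.25&4&12.25&64\\
8&2&6.25&13&374&16{,}384\\
16&4&12.25&50&336{,}705&$1.07\times10^9$\\
16&8&8.5&8&1{,}558&32{,}768\\
\bottomrule
\end{tabular}
\medskip
\caption{Value protected per unit of fee. Large entries are rounded.}
\label{tab}
\end{table}

\subsection{Concurrent Proposers with a Last Look}

Suppose that a protocol is concurrent by design, but the adversary sees the independent proposers' messages before sending its own. An attack now includes a commitment to how its seats will respond. Let $\plook(k,c)$ be the supremum of the values that a concurrent protocol with fee at most $1$ can protect against such attacks.

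\begin{proposition}\label{prop:look}
Let $c\ge2$ and $g=\lceil h/(c-1)\rceil$. Then $\plook(k,c)\le1+h+\dots+h^g$. In particular $\plook(k,c)\le h+1$ when $h<c$.
\end{proposition}

The reason is that the adversary can hold seats in reserve. If a bribed proposer includes after all, the reserve seats include as well, and the defector's reward shrinks. Since defection pays less, the bribes are smaller. For fixed $c/k$ the exponent $g$ is bounded, so protection is again polynomial.

\subsection{Randomly Assigned Seats}

The bound in Proposition \ref{prop:seq} uses long runs of adversarial blocks, which are rare under proof of stake. We therefore also consider an adversary who owns each seat independently with a fixed probability $\beta\in(0,1)$, and who learns its seats before attacking. Attacks can no longer be ruled out, so we measure the damage that they do.

Let $V=1$, and suppose that the user also loses $1$ if censored. For each $C$, take the optimal attack with the largest value of $\E[W+\chi]$. The \emph{loss} of the protocol is the average of this value over $C$. Let $L_{\mathrm{all}}(k)$, $L_{\mathrm{tip}}(k)$ and $L_{\mathrm{seq}}(k)$ be the infima of the loss over all protocols, tip rules and sequential protocols.

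\begin{proposition}\label{prop:random}
For $k\ge2$,
\[
\beta^k\le L_{\mathrm{all}}(k)\le L_{\mathrm{tip}}(k)\le\frac{11}{1-\beta}\,e^{-(1-\beta)k/4}.
\]
As $k\to\infty$,
\[
L_{\mathrm{seq}}(k)=\exp\Big(-(1+o(1))\sqrt{\ln(1/\beta)\,k\ln k}\Big).
\]
\end{proposition}

Thus a chain of public blocks needs on the order of $k^2/\ln k$ slots to match what $k$ concurrent proposers achieve in one.

\section{Restoring the Auction}\label{sec:auction}

We return to the sealed-bid second-price auction of \cite{FPR}, with no reserve price. Bidder $0$ has a value $v_0\sim F_0$, and bidders $1,\dots,n$ have values drawn from $F$. Values are private and independent. Both distribution functions are continuous with support in $[0,1]$, and $F_0(x)>0$ for $x>0$. Put $\Phi(x)=\int_0^xF_0(y)\,dy$.

Fix the tip of Proposition \ref{prop:tip}, \ref{prop:flat} or \ref{prop:seq}, scaled to protect $V=1$. Assume that the ownership of seats is as that proposition requires, with bidder $0$ as the adversary. Let $f$ be the payment for a bid under honest play. The game is as follows:
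\begin{enumerate}
\item Bidders $1,\dots,n$ each abstain or submit a sealed bid. The contract accepts a bid only if it carries the prescribed tip, which its bidder pays.
\item Bidder $0$ sees which bids were submitted. He chooses a bid of his own, which as in \cite{FPR} is included at no charge, and a joint attack on all the other bids.
\item The proposers build their blocks, and the auction is run on the included bids.
\end{enumerate}

\begin{proposition}\label{prop:auction}
Suppose that $f\le\Phi(1)$, and let $\Lambda=f(1+\ln(1/f))$. For every $n\ge1$ there is an equilibrium in which no bribes are offered and every submitted bid is truthful and included. In it:
\begin{itemize}
\item expected total tips are at most $\Lambda$;
\item the winner's expected value is within $f$ of the expected highest value;
\item for every $\eta\in(0,1]$, expected revenue is within $\max\{\eta,\Lambda/\Phi(\eta)\}$ of that of the ordinary second-price auction with all $n+1$ bidders. If $F_0$ is uniform, it is within $\sqrt{2\Lambda}$.
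\end{itemize}
\end{proposition}

In \cite{FPR} each bidder chooses a tip and free rides on the tips of the others, which is why the number of blocks there must grow with $n$. Prescribing the tip removes the free riding, and bidders with low values simply stay out. The design of the tip then determines how small $f$ can be. With the graded tip, $k=16$ and $c=4$, we get $f<3\times10^{-6}$.

\section{Discussion}

Our results support the case for concurrent proposers, but they change the argument for it. Once proposers can bribe, the twin tip does about as well as an ordinary tip over consecutive blocks, and no design protects a transaction for free. What concurrency offers is a fee that falls exponentially with the number of proposers. To obtain it against an adversary with a fixed share of the seats, the chain must keep each block hidden from the other proposers until all have committed.

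\subsection{Graded Tips in Practice}

A graded tip needs only a count of the blocks that contain the transaction. It does require the user to put up funds that are not normally spent. The proof of Proposition \ref{prop:tip} shows that a tip rule protecting $V$ must promise some sole includer at least $(V-f)/h$. It is the fee that is exponentially small, and not this balance. Honest play also puts a copy of the transaction, or a reference to it, in every block. We have not charged for that space.

As in \cite{FPR}, bribes flow from the adversary to the proposers. Proposers who pay the adversary, post bonds with it or pool their income with it should be counted in $C$. Our upper bounds on protection, for their part, assume that the adversary can fund its promises, can condition them on the play, and selects the equilibrium. They do not cover protocols that fine proposers or keep their moves secret forever.

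\subsection{Future Directions}

We have not determined $\pall$ exactly, and richer messages can help. Take $k=2$ and $c=1$, with messages $0$ (omit), $1$ and $2$, where $1$ and $2$ both include and $2$ is honest. Against the messages $0,1,2$, pay $7,4,1$ for message $1$ and $4,5,3$ for message $2$, and pay nothing for message $0$. The fee is $6$, and \eqref{eq:cert} holds for $V=10$ with $\delta_j(x)=\min\{x+1,2\}$. So $\pall(2,1)\ge5/3$, while $\ptip(2,1)=3/2$. We do not know whether such messages can raise the exponential rate from $\rho(\beta)$ all the way to $\ln(1/\beta)$. It would also be useful to know how much of the gain survives when block space is scarce, as in \cite{Saraf,MB}.

\begin{thebibliography}{99}

\bibitem{Alpos} O. Alpos, L. Heimbach, K. Nayak and S. Wadhwa, Censorship-resistant sealed-bid auctions on blockchains, arXiv:2606.14939, 2026.

\bibitem{Berger} B. Berger, E. W. Felten, A. Mamageishvili and B. Sudakov, Economic censorship games in fraud proofs, arXiv:2502.20334, 2025.

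\bibitem{BD} B. Brooks and S. Du, Optimal auction design with common values: an informationally robust approach, \emph{Econometrica} 89, 2021.

\bibitem{BL} J. Burian and B. Levy, Censorship insurance markets for BRAID, Ethereum Research forum, 2024, \url{https://ethresear.ch/t/censorship-insurance-markets-for-braid/20288}.

\bibitem{CS} H. Chung and E. Shi, Foundations of transaction fee mechanism design, \emph{SODA}, 2023.

\bibitem{Finlay} D. Finlay, EIP-2593: Escalator fee market change for ETH 1.0 chain, 2020.

\bibitem{FPR} E. Fox, M. M. Pai and M. Resnick, Censorship resistance in on-chain auctions, arXiv:2301.13321, 2023.

\bibitem{GHR} P. Garimidi, L. Heimbach and T. Roughgarden, Transaction fee mechanism design for leaderless blockchain protocols, arXiv:2505.17885, 2025.

\bibitem{GNR} P. Garimidi, J. Neu and M. Resnick, Multiple concurrent proposers: why and how, arXiv:2509.23984, 2025.

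\bibitem{HS} S. Hart and D. Schmeidler, Existence of correlated equilibria, \emph{Mathematics of Operations Research} 14, 1989.

\bibitem{MB} J. Milionis and K. Babel, Bayesian analysis of inclusion transaction fee mechanisms with multiple concurrent proposers, arXiv:2610.26570, 2026.

\bibitem{MT} D. Monderer and M. Tennenholtz, $k$-Implementation, \emph{Journal of Artificial Intelligence Research} 21, 2004.

\bibitem{Mouallem} M. Mouallem, L. Breidenbach, I. Eyal and A. Juels, Resilient alerting protocols for blockchains, arXiv:2602.10892, 2026.

\bibitem{NM} R. F. Nau and K. F. McCardle, Coherent behavior in noncooperative games, \emph{Journal of Economic Theory} 50, 1990.

\bibitem{Samuelson} W. F. Samuelson, Competitive bidding with entry costs, \emph{Economics Letters} 17, 1985.

\bibitem{Saraf} A. Saraf, I. Kaklamanis, S. Wadhwa and F. Elsheimy, Price of censorship: censorship resistance and throughput under rational concurrent proposers, arXiv:2607.16995, 2026.

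\bibitem{Stouka} A.-P. Stouka, J. Ma and T. Thiery, Multiple proposer transaction fee mechanism design: robust incentives against censorship and bribery, arXiv:2505.13751, 2025.

\bibitem{Teicher} H. Teicher, An inequality on Poisson probabilities, \emph{Annals of Mathematical Statistics} 26, 1955.

\bibitem{HeHTLC} S. Wadhwa, J. St\"oter, F. Zhang and K. Nayak, He-HTLC: revisiting incentives in HTLC, \emph{NDSS}, 2023.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:tip}}

We identify a profile with its set $S$ of includers.

\emph{The graded tip protects $V=ct+h\tau_1$.} Write \eqref{eq:graded} as $\tau_s=p_s+q_s\tau_{s+1}$, where $p_s=ct/\min\{s,c\}$ and $q_s=(k-\max\{s,c\})/\min\{s,c\}$. Both coefficients are nonnegative and nonincreasing in $s$, and $\tau_{k-1}\ge p_{k-1}\ge t$. Downward induction gives $\tau_1\ge\dots\ge\tau_k=t$.

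We verify \eqref{eq:cert} with the deviation ``always include.'' Let $|C|=d\le c$, $|S|=s$ and $|C\cap S|=m$, so that $f_C=dt$. If $s=k$, the left side of \eqref{eq:cert} is $dt$. If $s=0$, it is
\[
V-(k-d)\tau_1=ct-(c-d)\tau_1\le dt .
\]
If $1\le s<k$, then $k-s-d+m$ independent proposers omit, and the left side minus $dt$ equals
\[
m\tau_s-(k-s-d+m)\tau_{s+1}-dt=m(\tau_s-\tau_{s+1})+d(\tau_{s+1}-t)-(k-s)\tau_{s+1}.
\]
This is nondecreasing in $m$ and in $d$. At $m=\min\{s,c\}$ and $d=c$ it is zero, by \eqref{eq:graded}.

\emph{No tip rule protects more.} Take a tip rule with fee $kt$ that protects $V$. Since inclusion is dominant, Lemma \ref{lem:cost} shows that the attack which always recommends $S$ earns
\[
V\one\{S=\emptyset\}+\sum_{j\in C}w_j(S)-\sum_{j\notin C\cup S}\big(w_j(S\cup\{j\})-w_j(S)\big).
\]
Payments are nonnegative, so for $|C|=c$ we obtain
\[
V\one\{S=\emptyset\}+\sum_{j\in C\cap S}w_j(S)-\sum_{j\notin C\cup S}w_j(S\cup\{j\})\le f_C .
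\]
Let $\omega_s$ be the average of $w_j(S)$ over all pairs with $j\in S$ and $|S|=s$, so that $\omega_k=t$. Order the seats uniformly at random, let $C$ be the first $c$ and $S$ the first $s$, and take expectations. This gives
\[
V\le ct+h\omega_1,\qquad \min\{s,c\}\,\omega_s\le ct+\big(k-\max\{s,c\}\big)\omega_{s+1}\quad(1\le s<k).
\]
By downward induction $\omega_s\le\tau_s$ for all $s$, and so $V\le ct+h\tau_1$.

\emph{The formula.} Put $Y_0=ct+h\tau_1$, and $Y_s=\min\{s,c\}\tau_s$ for $s\ge1$. Then $Y_k=ct$, and
\[
Y_{i-1}=ct+\frac{\min\{h,k-i+1\}}{\min\{c,i\}}\,Y_i\qquad(1\le i\le k).
\]
Unrolling this with $t=1/k$ gives the stated sum. \qed

\subsection{Proof of Corollary \ref{cor:growth}}

Let $P_s$ be the $s$th product in Proposition \ref{prop:tip}. Its $i$th factor is at least $1$ for $i\le h$ and at most $1$ for $i>h$. So $P_h$ is the largest term, and $\ln\ptip=\ln P_h+O(\ln k)$. We have
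\[
P_h=\frac{h^h}{h!}\quad(h\le c),\qquad\qquad P_h=\frac{h^c\,h!}{(c!)^2\,c^{\,h-c}}\quad(c\le h).
\]
By Stirling's formula, $\ln P_h$ is $h+O(\ln k)$ in the first case and $k\ln(h/c)+2c-h+O(\ln k)$ in the second. In both cases this is $k\rho(c/k)+O(\ln k)$.

For $\beta\ge\frac12$ we have $\ln(1/\beta)\le(1-\beta)/\beta\le2\rho(\beta)$. For $\beta\le\frac12$, concavity gives $\ln(1-\beta)\ge-(2\ln2)\beta\ge-1.4\beta$. Hence
\[
\rho(\beta)-\tfrac12\ln(1/\beta)\ \ge\ \tfrac12\ln(1/\beta)+1.6\beta-1\ \ge\ \tfrac12\ln3.2-\tfrac12\ >\ 0,
\]
since the middle expression is smallest at $\beta=1/3.2$.

Finally, $P_s=h^s/s!$ for $s\le c$. If $Z$ is Poisson with mean $h$, Markov's inequality gives
\[
\ptip\ge\frac ck\,e^h\,\Prob[Z\le c]\ge\frac ck\Big(1-\frac hc\Big)e^h=\Big(1-\frac{2h}k\Big)e^h .
\]
This proves the last claim. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

If all other operators include, they supply at least $h$ inclusions. An operator then earns $t$ for each seat with which it includes. So including with every seat is an equilibrium, and it costs at most $kt$.

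Let $h'\ge h$ be the number of online operators other than the adversary. The first half of the proof of Lemma \ref{lem:cost} applies to operators without change, so it suffices to verify \eqref{eq:cert}. We use the following deviation: an operator who is told to include with no seats includes with one, and otherwise it obeys.

Consider a profile with $s$ inclusions, $m$ of them by the adversary. Let $z$ be the number of other online operators that do not include at all, so that $z\ge h'-(s-m)$. The left side of \eqref{eq:cert} is
\[
D=V\one\{s=0\}+m\tau_s-z\tau_{s+1},
\]
where $m\tau_s=0$ if $s=0$. If $s>h$, then $D\le mt$. If $1\le s\le h$, then $D=mt-(z-mh/s)\tau_{s+1}$, and
\[
z-\frac{mh}s\ge(h'-h)+(h-s)\Big(1-\frac ms\Big)\ge h'-h .
\]
If $s=0$, then $D=V-h'\tau_1\le-(h'-h)\tau_1$. In all cases
\begin{equation}\label{eq:strict}
D\le mt-(h'-h)\,t\,\one\{s\le h\},
\end{equation}
and $mt$ is at most the adversary's honest income.

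Unrolling \eqref{eq:flat} gives $\tau_1=t\sum_{i=0}^hh^i/i!$. For every positive integer $h$ this sum is at least $e^h/2$ \cite{Teicher}. For $s<h$ we have $s\tau_s\ge h\tau_{s+1}\ge(s+1)\tau_{s+1}$. So the total payment $s\tau_s$ is at most $\tau_1$ when $s\le h$, and it is at most $kt$ when $s>h$. \qed

\subsection{Proof of Proposition \ref{prop:seq}}

\emph{The escalating tip protects $G_h$.} The tips $t_j=G_{j-c}$ are nondecreasing, the fee is $t_1=1$, and $t_1+\dots+t_j=G_j$ for $1\le j\le k$. Let $|C|\le c$ and $V=G_h$. We check that $u(j)\le f_C=\one\{1\in C\}$ for every $j$ in \eqref{eq:u}. This is \eqref{eq:cert} for the deviation ``always include.''

If $j\le k$ and $j\notin C$, then $u(j)\le0$. If $j\in C$ and $j\le c$, then $t_j=1$, so $u(j)\le1$, and $u(j)\le0$ unless $1\in C$. If $j\in C$ and $j>c$, at least $j-c$ earlier proposers are independent, so $u(j)\le t_j-G_{j-c}=0$. At least $h$ proposers are independent in all, so $u(k+1)\le V-G_h=0$.

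\emph{Every sequential protocol can be attacked as if it were an escalating tip.} Fix a sequential protocol and a pure subgame perfect equilibrium $\sigma$ of it. Let $z_j$ be the node at which proposer $j$ moves on the path of $o$. Let $t_j\ge0$ be its payoff under $\sigma$ in the subgame starting at $z_j$, and put $t_{k+1}=V$.

For $1\le j\le k+1$, consider the profile that follows $o$ at $z_1,\dots,z_{j-1}$ and follows $\sigma$ at every other node. If $j\le k$ it pays $t_j$ to proposer $j$, and if $j=k+1$ it censors. Every proposer $i\ge j$ is best responding. A proposer $i<j$ who changes its move at $z_i$ leaves the path of $o$, after which $\sigma$ is played. Such a deviation earns at most $t_i$, so a bribe of $t_i$ prevents it. Therefore
\begin{equation}\label{eq:seqattack}
U(C)\ge t_j-\sum_{i<j,\ i\notin C}t_i\qquad\text{for every }C\text{ and every }j\in C\cup\{k+1\}.
\end{equation}

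\emph{The upper bound.} Let $S_j=t_1+\dots+t_j$ and $B_j=f_1+\dots+f_j$, both zero for $j\le0$. Suppose that the protocol protects $V$. Applying \eqref{eq:seqattack} with $C=\{j-c+1,\dots,j\}\cap[k]$ gives
\[
t_j\le B_j-B_{j-c}+S_{j-c}\qquad(1\le j\le k).
\]
We claim that $S_j\le B_jG_j$ for all $j\le k$. This is trivial for $j\le0$, and for $j=1$ it is the last display. For $j\ge2$, induction and $G_{j-c}\ge1$ give
\[
t_j\le B_j-B_{j-c}+B_{j-c}G_{j-c}\le B_jG_{j-c}.
\]
So $S_j\le B_j(G_{j-1}+G_{j-c})=B_jG_j$, as claimed. Now apply \eqref{eq:seqattack} with $j=k+1$ and $C=\{h+1,\dots,k\}$:
\[
V\le f-B_h+S_h\le f-B_h+B_hG_h\le fG_h .
\]

\emph{The size of $G_h$.} The recursion gives $G_j=j$ for $1\le j\le c+1$. In general $G_j=\sum_{i=1}^jG_{i-c}\le kG_{j-c}$ for $1\le j\le k$. Hence $G_h\le k^{\lceil h/c\rceil}\le k^{k/c}$. \qed

\subsection{Proof of Proposition \ref{prop:look}}

Fix a concurrent protocol with fee $f\le1$ that protects $V$ against an adversary with a last look. Choose sets $D_0\subset D_1\subset\dots\subset D_g=[k]$ with $|D_0|=c$ and $|D_{\ell+1}\setminus D_\ell|\le c-1$. Let $a^\ell$ be the profile that agrees with $a^*$ on $D_\ell$ and with $o$ elsewhere. Put
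\[
x_{\ell,i}=\max_{y\in A_i}w_i(y,a^\ell_{-i}),\qquad x_\ell=\max_ix_{\ell,i}.
\]
Since $a^g=a^*$ is a Nash equilibrium, $x_{g,i}=f_i$.

Fix $\ell<g$, and choose $j$ and $y$ with $w_j(y,a^\ell_{-j})=x_\ell$. Let $C$ be a set of exactly $c$ seats that contains $j$ and $D_{\ell+1}\setminus D_\ell$. Then $a^\ell$ and $a^{\ell+1}$ agree outside $C$. The adversary recommends $a^\ell_i$ to each $i\notin C$, and promises it $x_{\ell+1,i}$ for obeying. If all obey, the adversary completes the profile to $(y,a^\ell_{-j})$. Otherwise its seats play according to $a^{\ell+1}$. A proposer $i$ who alone disobeys faces $a^{\ell+1}_{-i}$ and earns at most $x_{\ell+1,i}$, so obeying is a best response. Protection therefore requires
\[
x_\ell\le f_C+\sum_{i\notin C}x_{\ell+1,i}.
\]
For $\ell=g-1$ the right side is $f\le1$. For smaller $\ell$ it is at most $1+hx_{\ell+1}$. Hence $x_0\le1+h+\dots+h^{g-1}$.

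Finally let $C=D_0$. The adversary recommends $o$, pays each $i\notin C$ the amount $x_{0,i}$ for obeying, and switches its own seats from $o$ to $a^0$ if anyone disobeys. The same argument gives $V\le1+hx_0$. \qed

\subsection{Proof of Proposition \ref{prop:random}}

An attack never earns more than $\E[W+\chi]$. So the loss $L$ of any protocol satisfies
\begin{equation}\label{eq:lossU}
L\ge\E[U(C)]\ge\beta^k .
\end{equation}

\emph{Tip rules.} Use the flat-tailed tip with parameter $h=\lceil(1-\beta)k/4\rceil$, scaled so that $h\tau_1=1$. Then $kt\le2(k/h)e^{-h}$. Let $X$ be the number of independent proposers. If $X>h$, then by \eqref{eq:strict} an attack that has at most $h$ inclusions with positive probability earns strictly less than honest play. So under every optimal attack the transaction is included and the user pays at most $kt$. If $X\le h$, then $W+\chi\le\max\{1,kt\}$. Also
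\[
\Prob[X\le h]\le e^h\,\E[e^{-X}]\le\exp\big(h-(1-e^{-1})(1-\beta)k\big)\le e\cdot e^{-(1-\beta)k/4}.
\]
The loss is therefore at most $kt+\Prob[X\le h]\le\big(\frac8{1-\beta}+e\big)e^{-(1-\beta)k/4}$, which gives the stated bound.

\emph{Sequential protocols: lower bound on the loss.} Write $b=\ln(1/\beta)$. Fix a sequential protocol with loss $L$. Define $t_j$ and $S_j$ as in the proof of Proposition \ref{prop:seq}, and put $S_j=S_k$ for $j>k$. Let $1\le j\le k$ and $\ell\ge1$. With probability at least $e^{-b\ell}$ the adversary owns every seat in $\{j-\ell+1,\dots,j\}\cap[k]$, and then $U(C)\ge t_j-S_{j-\ell}$ by \eqref{eq:seqattack}. Since $U\ge0$ always, \eqref{eq:lossU} gives $t_j\le S_{j-\ell}+Le^{b\ell}$. Summing over $\ell$ consecutive indices, we find for $j\ge0$ that
\[
S_j\le Le^{b\ell}\quad\Longrightarrow\quad S_{j+\ell}\le(2\ell+1)Le^{b\ell}.
\]
Define $j_0=0$, $\ell_0=1$, and
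\[
j_{i+1}=j_i+\ell_i,\qquad\ell_{i+1}=\ell_i+\lceil\ln(2\ell_i+1)/b\rceil .
\]
By induction, $S_{j_i}\le Le^{b\ell_i}$ for every $i$. By \eqref{eq:seqattack} with $j=k+1$ we also have $L\ge1-S_k$. So if $i$ is the first index with $j_i\ge k$, then $1/L\le1+e^{b\ell_i}$.

It remains to estimate $\ell_i$. Let $\psi(x)=x^2/\ln x$. As $i\to\infty$ we have $\ell_{i+1}-\ell_i\sim(\ln\ell_i)/b$, and so
\[
\psi(\ell_{i+1})-\psi(\ell_i)\sim2\ell_i/b=2(j_{i+1}-j_i)/b .
\]
Summing gives $\psi(\ell_i)\sim2j_i/b$. Hence $\ln\ell_i\sim\frac12\ln j_i$ and $b\ell_i\sim\sqrt{b\,j_i\ln j_i}$. In particular $j_{i+1}/j_i\to1$, so the first $j_i\ge k$ satisfies $j_i\sim k$. Thus $\ln(1/L)\le(1+o(1))\sqrt{bk\ln k}$, uniformly over sequential protocols.

\emph{Sequential protocols: upper bound on the loss.} Fix $\gamma\in(0,1)$, and let $x_j=\gamma\sqrt{bj\ln j}$. Use the escalating tip $t_j=e^{x_j-x_{k+1}}$, which agrees with the convention $t_{k+1}=V=1$. Then $W+\chi=t_J$. By \eqref{eq:u}, an optimal attack has $u(J)=U(C)\ge0$ with probability one. So it can have $J=j$ only on the event
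\[
E_j=\Big\{\sum_{i<j,\ i\notin C}e^{x_i}\le e^{x_j}\Big\},
\]
whose probability does not depend on $k$. The loss is at most $e^{-x_{k+1}}\sum_{j\ge1}e^{x_j}\Prob[E_j]$.

We show that this series converges. For large $j$ put $\ell=\lfloor\sqrt{(j\ln j)/b}\rfloor$. By the mean value theorem $x_j-x_{j-\ell}\sim\frac\gamma2\ln j$, so
\[
d:=\lfloor e^{x_j-x_{j-\ell}}\rfloor=j^{\gamma/2+o(1)}.
\]
On $E_j$, at most $d$ of the $\ell$ proposers just before $j$ are independent. Since $d\ln\ell=o(\ell)$,
\[
\Prob[E_j]\le\binom\ell d\beta^{\ell-d}=\exp\big(-(1+o(1))\sqrt{bj\ln j}\big).
\]
As $\gamma<1$, the series converges. So $\ln(1/L_{\mathrm{seq}}(k))\ge\gamma\sqrt{bk\ln k}-O(1)$. Letting $\gamma$ tend to $1$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:auction}}

\emph{Bidder $0$.} Suppose that $m$ bids have been submitted, and let $Y$ be the highest of them, with $Y=0$ if $m=0$. Whatever he bids, bidder $0$ earns at most $(v_0-Y)^+$ in the auction if no bid is censored, and at most $1$ otherwise. So his auction payoff is at most $(v_0-Y)^+$ plus the number of censored bids.

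For each of the three tips we verified \eqref{eq:cert} with an explicit deviation. An independent proposer or operator can apply that deviation to every bid at once, and its tips add across bids. Summing \eqref{eq:cert} over the $m$ bids with $V=1$, and arguing as in Lemma \ref{lem:cost}, we find that any bid and joint attack earn at most $\E[(v_0-Y)^+]+mf_C$. Bidding truthfully and recommending honest play, with no bribes, earns exactly this.

\emph{The other bidders.} They therefore face a second-price auction with an entry cost of $f$, in which it is optimal for an entrant to bid truthfully. By continuity there is $v^*\in(0,1]$ with
\[
p^{\,n-1}\Phi(v^*)=f,\qquad\text{where }p=F(v^*).
\]
Suppose that the others enter exactly when their values are at least $v^*$. An entrant with value $v\le v^*$ then earns $p^{n-1}\Phi(v)-f\le0$, with equality at $v^*$. The payoff from entering is nondecreasing in $v$, so using the same cutoff is a best response.

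\emph{The bounds.} Since $1-p\le\ln(1/p)$ and $\Phi\le1$,
\[
(n-1)(1-p)\le\ln\big(\Phi(v^*)/f\big)\le\ln(1/f).
\]
Expected tips are $n(1-p)f\le\big(1+(n-1)(1-p)\big)f\le\Lambda$.

The allocation is efficient unless all of $v_1,\dots,v_n$ are below $v^*$. The expected loss on that event is at most $p^n\,\E[(v^*-v_0)^+]=p^n\Phi(v^*)\le f$.

If at least two of bidders $1,\dots,n$ enter, the price is the same as in the ordinary auction. The complementary event has probability
\[
p^{n-1}\big(1+(n-1)(1-p)\big)\le\Lambda/\Phi(v^*).
\]
Removing bids below $v^*$ lowers the price by at most $v^*$. So the expected loss of revenue is at most $v^*\min\{1,\Lambda/\Phi(v^*)\}$. This is at most $\eta$ if $v^*\le\eta$, and at most $\Lambda/\Phi(\eta)$ otherwise. If $F_0$ is uniform, it equals $\min\{v^*,2\Lambda/v^*\}\le\sqrt{2\Lambda}$. \qed

\end{document}
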